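# THE PRICE OF ROBUSTNESS IN ADAPTIVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that any quadratic risk bound for Gaussian regression that grows at most linearly in the variance carries over to errors with an unknown distribution. The leading constant is kept, the variance is replaced by the inverse Fisher information, and the regression function need not be bounded. The price is an entropy integral in supremum norm, plus a tail term if the loss is not truncated. For wavelet bases this price cannot be avoided. We find the boundary in the Besov scale up to which robustness is asymptotically free, and the slower minimax rates (up to logarithmic factors) beyond it.

## 1. Introduction

Suppose we observe

$$Y_i=\theta(z_i)+W_i,\quad i=1,\ldots,n,\tag{1.1}$$

where $n\ge2$, the covariables $z_i$ are fixed, and the errors $W_i$ are independent, with median zero and unknown distributions. We identify $\theta$ with the vector of its values $\theta_i=\theta(z_i)$, and write $\|\theta\|_{Q_n}^2=n^{-1}\sum_i\theta_i^2$ and $\|\theta\|_\infty=\max_i|\theta_i|$.

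LOUBES and VAN DE GEER (2002) showed that one Gaussian result, the oracle inequality for soft thresholding, survives in this model. It holds for penalized least absolute deviations, with a larger constant, provided the parameter space is bounded in supremum norm. They call this last condition awkward, and they end by suggesting that with wavelets, robustness may be at odds with the recovery of spatially inhomogeneous signals. We take up the general question: how much of the Gaussian theory can be kept, and at what price?

Let $R(\theta,\sigma)$ bound the risk of an arbitrary procedure under $N(0,\sigma^2)$ errors, with $R(\theta,\sigma)/\sigma^2$ non-increasing in $\sigma$. For each $\tau\geq1$ we obtain an estimator $\hat\theta$ which does not depend on the error distribution and has the following property. If the errors have a density $f$ with $f(0)>0$ and Fisher information $I_f<\infty$, then for all $\epsilon>0$ and all $\theta\in\mathbf R^n$,

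$$\mathbf E\|\hat\theta-\theta\|_{Q_n}^2\le(1+\epsilon)R(\theta,I_f^{-1/2})+C\frac{\log n}n\int_\delta^\tau x\,(H(x,\theta)+\log n)\,dx+4\mathbf EW_1^21\{|W_1|>\tau/2\}.\tag{1.2}$$

Here $C$ and $\delta$ depend only on $f$ and $\epsilon$, and $H(x,\theta)$ is the length of a description of $\theta$ to accuracy $x$ in supremum norm. The last term is absent if the loss is truncated at $\tau$, or if it is known that $\|\theta\|_\infty\le\tau/2$. In those cases no moments are needed.

Thus an adaptive Gaussian procedure has a robust counterpart that also adapts to the error distribution, with full efficiency. Over a class that is compact in supremum norm, however rough, the remainder is $O(\log^2n/n)$.

For unbounded classes the remainder can dominate, and we show that it then describes a real obstruction. Take a wavelet Besov body with parameters $p<2$ and $1/p-1/2\le s<1/p$, and Student errors with $\nu$ degrees of freedom. Up to logarithmic factors, the minimax risk is

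$$n^{-\frac{2s}{2s+1}}+n^{-b},\qquad b=sp\,\frac{\nu_*-2}{\nu_*-p},\qquad \nu_*=\max\Big(\nu,\frac p{1-sp}\Big).\tag{1.3}$$

When the first term dominates, even the Gaussian minimax constant is attained. When the second dominates, an estimator that is protected against such tails must have the slower rate *also under Gaussian errors*. This proves the conflict suggested by Loubes and van de Geer, and says where it begins.

We mention the closest earlier work. Efficient adaptation to an unknown error density goes back, in parametric models, to STONE (1975) and BICKEL (1982). MONTANARI, RUAN and YAN (2018) obtain it for low rank matrices. For a known density, EFROMOVICH (1996) finds sharp constants on Sobolev classes, and GRAMA and NUSSBAUM (2002) prove asymptotic equivalence with Gaussian regression for Hölder smoothness above $1/2$. Equivalence of experiments in general fails at lower smoothness (BROWN and ZHANG (1998)).

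For unknown heavy-tailed errors, AVERKAMP and HOUDRÉ (2005), BROWN, CAI and ZHOU (2008) and CAI and ZHOU (2009) use local medians. Their Besov classes have $s>1/p$, and hence are bounded. The last paper transfers general Gaussian procedures for Hölder smoothness above $3/4$, with the variance $1/(4f(0)^2)$ of the median. In sparse regression, BELLONI and CHERNOZHUKOV (2011) and D'ORSI et al. (2021) replace boundedness by conditions on the design that exclude spiky functions.

Our estimator comes from a minimax argument, and we do not claim that it can be computed efficiently.

Section 2 contains a comparison of Bayes risks. The main theorem is proved in Section 3, and the lower bounds in Section 4. Section 5 treats the classes with roughness parameter $\rho$ and the Besov bodies.

## 2. Comparison with the Gaussian model

In this section, $\omega$ is a random variable with finitely many values, and $\theta=\theta(\omega)\in\mathbf R^m$ satisfies $\|\theta-u\|_\infty\le\delta$ for a fixed $u$. Mutual information is denoted by $I(\cdot\,;\cdot)$. With $Z$ an independent standard normal vector, put

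$$Z_\lambda=\sqrt\lambda\,\theta+Z,\qquad G(\lambda)=\sum_i\mathbf E\operatorname{Var}(\theta_i|Z_\lambda).$$

The function $G$ is continuous and non-increasing. The identity of GUO, SHAMAI and VERDÚ (2005) says that

$$\Gamma(\lambda):=2I(\omega;Z_\lambda)=\int_0^\lambda G(\lambda')\,d\lambda'.\tag{2.1}$$

For any observation $X$, the posterior and prior means of $\theta_i$ differ by at most $2\delta$ times the total variation distance between posterior and prior. So by Pinsker's inequality,

$$\operatorname{Var}\theta_i-\mathbf E\operatorname{Var}(\theta_i|X)\le2\delta^2I(\omega;X).\tag{2.2}$$

For a vector $X$ of observations, $X^t$ denotes its *thinning*: each coordinate is kept independently with probability $t$, and one sees which are kept. A subscript $-i$ means that coordinate $i$ is left out.

The proof below interpolates between two kinds of noise, in the spirit of the channel universality theorem of KRZAKALA, XU and ZDEBOROVÁ (2016). Differentiation in the thinning probability is borrowed from coding theory (ASHIKHMIN, KRAMER and TEN BRINK (2004)).

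**Theorem 2.1.** *Let $0<\beta\le1/10$ and $0<J\le\beta^2/\delta^2$. Let $X_1,\ldots,X_m$ be independent given $\omega$. Suppose there are functions $e_i(\omega)\ge0$ such that, for every law $\pi$ on the values of $\omega$ and every $i$,*

$$|2I_\pi(\omega;X_i)-J\operatorname{Var}_\pi\theta_i|\le J(\beta^2\operatorname{Var}_\pi\theta_i+\mathbf E_\pi e_i).\tag{2.3}$$

*Put $e=\sum_i\mathbf Ee_i$. Then*

$$\sum_i\mathbf E\operatorname{Var}(\theta_i|X_{-i})\le(1+5\beta)G((1-2\beta)J)+4e/\beta.\tag{2.4}$$

*If $e=0$, then also*

$$\sum_i\mathbf E\operatorname{Var}(\theta_i|X)\ge(1-4\beta)G((1+\beta)J).\tag{2.5}$$

**Proof.** Define $\Phi(t,\lambda)=2I(\omega;X^t,Z_\lambda)$, and

$$M(t,\lambda)=\sum_i\mathbf E\operatorname{Var}(\theta_i|X^t,Z_\lambda),\qquad D(t,\lambda)=\sum_i\mathbf E\operatorname{Var}(\theta_i|X^t_{-i},Z_\lambda).$$

Applying (2.1) given $X^t$, we get $\partial_\lambda\Phi=M$. Moreover, $\Phi$ is a polynomial in $t$, and by the chain rule for information,

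$$\partial_t\Phi=2\sum_iI(\omega;X_i|X^t_{-i},Z_\lambda).$$

Apply (2.3) and (2.2) to the posterior given $(X_{-i}^t,Z_\lambda)$, and average. This gives

$$|\partial_t\Phi-JD|\le J(\beta^2D+e),\qquad M\le D\le M+\delta^2\partial_t\Phi.\tag{2.6}$$

Since $J\delta^2\le\beta^2\le1/100$, it follows that

$$J((1-\beta^2)M-e)\le\partial_t\Phi\le J((1+3\beta^2)M+2e).$$

The map $r\mapsto\Phi(r,\lambda+cJ(t-r))$ has derivative $\partial_t\Phi-cJM$. Integrating over $[0,t]$, with $c=1-\beta^2$ and with $c=1+3\beta^2$, we obtain

$$\Gamma(\lambda+(1-\beta^2)Jt)-Je\le\Phi(t,\lambda)\le\Gamma(\lambda+(1+3\beta^2)Jt)+2Je.\tag{2.7}$$

For $i\notin B$, conditional independence gives $I(\omega;X_i|X_B)=I(\omega;X_i)-I(X_B;X_i)$, which decreases as the set $B$ grows. Hence $\Phi(\cdot,0)$ is concave. By (2.6) and (2.7),

$$J((1-\beta^2)D(1,0)-e)\le\frac{\Phi(1,0)-\Phi(1-\beta,0)}\beta\le\frac{\Gamma((1+3\beta^2)J)-\Gamma((1-\beta-\beta^2)J)+3Je}\beta.$$

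The right hand side is at most $J\{(1+4\beta)G((1-2\beta)J)+3e/\beta\}$, and (2.4) follows.

Now let $e=0$. Since $M$ is non-increasing in $\lambda$, (2.7) yields

$$\beta JM(1,0)\ge\Phi(1,\beta J)-\Phi(1,0)\ge\Gamma((1+\beta-\beta^2)J)-\Gamma((1+3\beta^2)J).$$

The last difference is at least $(\beta-4\beta^2)JG((1+\beta)J)$, which proves (2.5). □

**Corollary 2.2.** *If $0<\beta\le 1/10$, $0<\lambda\le\beta^2/\delta^2$ and $0<t\le1$, then*

$$\sum_i\mathbf E\operatorname{Var}(\theta_i|(Z_\lambda)^t_{-i})\le(1+5\beta)G((1-2\beta)t\lambda).$$

**Proof.** Fix a law $\pi$, and write $V=\operatorname{Var}_\pi\theta_i$ and $I=I_\pi(\omega;(Z_\lambda)_i)$. By (2.1) in one dimension, and by (2.2),

$$\lambda V\ge2I\ge\lambda(V-2\delta^2I)\ge(1-\beta^2)\lambda V.$$

Thinning multiplies $I$ by $t$. So (2.3) holds with $J=t\lambda$ and $e_i=0$. □

## 3. Robust versions of Gaussian estimators

The main theorem has three ingredients.

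*The errors.* Let $\mathcal F$ be a set of distribution functions with Lebesgue densities. Call a rational number $c$ *regular* if there are numbers $F_0(c)$ and $f_0(c)$ with

$$\sup_{F\in\mathcal F}|F(c+h)-F_0(c)-f_0(c)h|=o(|h|),\quad h\to0.$$

Call $\mathcal F$ *admissible* if $0$ is regular, with $F_0(0)=1/2$ and $f_0(0)>0$. Its information is

$$I(\mathcal F)=\sup\sum_{l=1}^L\frac{(f_0(c_l)-f_0(c_{l-1}))^2}{F_0(c_l)-F_0(c_{l-1})}.$$

The supremum is over all regular points $c_1<\cdots<c_{L-1}$ for which the denominators are positive. We set $(F_0,f_0)=(0,0)$ at $c_0=-\infty$ and $(F_0,f_0)=(1,0)$ at $c_L=\infty$.

The single point $0$ gives $I(\mathcal F)\ge4f_0(0)^2$, the value for least absolute deviations. This holds even if the members of $\mathcal F$ are arbitrary away from zero. If $\mathcal F$ consists of one law, with absolutely continuous density $f$ and $I_f=\int f'^2/f<\infty$, then $I(\mathcal F)=I_f$. Indeed, the sum is the second moment of the conditional expectation of $f'/f$ given the partition, and martingale convergence applies.

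*The Gaussian benchmark.* A function $R:\mathbf R^n\times(0,\infty)\to[0,\infty]$ is a *Gaussian risk bound* if $R(\theta,\sigma)/\sigma^2$ is non-increasing in $\sigma$, and if for each $\sigma$ there is an estimator $T_\sigma$ with

$$\mathbf E\|T_\sigma(\theta+\sigma Z)-\theta\|_{Q_n}^2\le R(\theta,\sigma)\quad\text{for all }\theta.$$

The monotonicity holds for every oracle bound of the form $\inf\{\text{squared bias}+\sigma^2\times\text{complexity}\}$. It can always be enforced by passing to $\sup_{c\ge1}R(\theta,c\sigma)/c^2$.

*The entropy.* Let $\mathcal U\subset\mathbf R^n$ be countable, with code lengths $\Delta(u)$ satisfying $\sum_ue^{-\Delta(u)}\le1$. Put

$$H(x,\theta)=\min\{\Delta(u):\|\theta-u\|_\infty\le x\},\qquad\mathcal E(\delta,\tau,\theta)=\frac{\log n}n\int_\delta^\tau x\,(H(x,\theta)+\log n)\,dx,$$

with $\min\emptyset=\infty$. If $\mathcal U$ is built from minimal nets of a class at dyadic scales, then $H$ is essentially the entropy of that class in supremum norm. A choice that refers to no class is given in Section 5.

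**Theorem 3.1.** *Given $R$, $\Delta$ and $\tau\ge1$, there is an estimator $\tilde\theta$ with the following property. Let $\mathcal F$ be admissible, let $\sigma>0$ satisfy $\sigma^2I(\mathcal F)\ge1$, and let $\epsilon>0$. There are $\delta\in(0,1/16]$ and $C$, depending only on $(\mathcal F,\sigma,\epsilon)$, such that for all $\theta\in\mathbf R^n$ and all error distributions $F_1,\ldots,F_n\in\mathcal F$,*

$$\mathbf E\,\frac1n\sum_{i=1}^n\min((\tilde\theta_i-\theta_i)^2,\tau^2)\le(1+\epsilon)R(\theta,\sigma)+C\,\mathcal E(\delta,\tau,\theta).\tag{3.1}$$

**Proof.** Put $\gamma=1/\log n$. The left hand side of (3.1) is at most $\tau^2$, so bounded values of $n$ are covered by enlarging $C$. We may therefore assume that $\gamma\le1/2$ and, in Step 3, that $\gamma$ is small in terms of $(\mathcal F,\epsilon)$.

*Step 1: a countable family of local models.* A *scheme* $S$ consists of the following rational data:

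- numbers $\beta\in(0,1/100]$, $\delta_S\in(0,1/8]$, $\sigma_S>0$ and $a>0$;
- points $c_1<\cdots<c_{L-1}$, which cut $\mathbf R$ into $L$ cells;
- a probability vector $p^*\in\mathbf R^L$ with positive entries, and a vector $\zeta\in\mathbf R^L$.

With $\|y\|_*^2=\sum_ly_l^2/p_l^*$ and $J=\|\zeta\|_*^2$, we require that $\sigma_S^{-2}\le J\le\beta^2/\delta_S^2$. Constants depending only on $S$ are denoted by $C_S$. For each $S$, fix a $\beta^3\sqrt{J/n}$-net of the probability simplex for the norm $\|\cdot\|_*$, with at most $n^{C_S}$ points.

For $W\sim F$, let $p_F(h)$ be the vector of cell probabilities of $W+h$. We say that an absolutely continuous $F$ *fits* the scheme $S$ and the net point $p^\circ$ if, for all $|h|\le4\delta_S$,

$$\max_l|p_{F,l}(h)/p_l^*-1|\le\beta^3,\tag{3.2}$$

$$\|p_F(h)-p^\circ-h\zeta\|_*\le\beta^3\sqrt J\,(|h|+n^{-1/2}),\tag{3.3}$$

$$|F(h)-\tfrac12-ah|\le\beta a|h|.\tag{3.4}$$

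A *label* is a triple $\ell=(S,p^\circ,u)$ with $u\in\mathcal U$. Its local model $\Omega_\ell$ consists of all $\omega=(\theta,F_1,\ldots,F_n)$ such that $\|\theta-u\|_\infty\le\delta_S$ and each $F_i$ fits $(S,p^\circ)$. There are countably many schemes, so we can choose weights with

$$\sum_\ell w_\ell\le1,\qquad\log(1/w_\ell)\le\Delta(u)+C_S\log n.$$

Let $\mathcal F$ and $\sigma$ be as in the theorem, and let $\beta\le 1/100$ be a positive rational. Choose a rational $\sigma_S\in(\sigma,(1+\beta)\sigma)$, and then regular points whose information exceeds $\sigma_S^{-2}$. The quantities $p_F(0)$, $p_F'(0)$ and $F'(0)$ are the same for all $F\in\mathcal F$. Take for $p^*$, $\zeta$ and $a$ close rational approximations of these, and finally take $\delta_S$ small.

This gives a scheme, independent of $n$, for which (3.2)–(3.4) hold for all $F\in\mathcal F$, with $p_F(0)$ in place of $p^\circ$ and without the term $n^{-1/2}$. Hence all of $\mathcal F$ fits $S$ and a single net point.

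*Step 2: one estimator for all local models.* Let $v=v(Y)$ be the preliminary estimator of Lemma 3.6 below, and let $[\,\cdot\,]$ denote coordinatewise truncation to $[-1,1]$. For measurable $g:\mathbf R^n\to[-1,1]^n$, put

$$\varrho(g,\omega)=\mathbf E_\omega\sum_i(g_i(Y)-[\theta_i-v_i(Y)])^2.$$

We claim that there is one $g$ such that, for all $\ell=(S,p^\circ,u)$ and all $\omega\in\Omega_\ell$,

$$\varrho(g,\omega)\le\frac{1+21\beta}{1-\gamma}\,nR(\theta,\sigma_S)+\frac{C_S}\gamma(\Delta(u)+\log n).\tag{3.5}$$

The functions $g$ form a convex, weak-star compact subset of $L_\infty$. Since $Y$ has a Lebesgue density, $\varrho(\cdot,\omega)$ is convex and weak-star lower semicontinuous. It therefore suffices to treat finitely many pairs $(\ell,\omega)$, all with a finite right hand side. By the separating hyperplane theorem, it then suffices to achieve (3.5) on average, for an arbitrary probability distribution on these pairs.

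Such a distribution gives a prior $\pi_\ell$ on each of the $\Omega_\ell$ involved. Let $\mu$ be the randomized estimator that Lemma 3.5 provides for these priors, and take $g(Y)=\mathbf E([\mu-v]\,|\,Y)$. We have

$$|[\mu_i-v_i]-[\theta_i-v_i]|\le\min(|\mu_i-\theta_i|,2).$$

By Jensen's inequality and Lemmas 3.4 and 3.5, inequality (3.5) holds on average under each $\pi_\ell$. This proves the claim.

*Step 3: conclusion.* Put $\tilde\theta=v+g$. If $|v_i-\theta_i|\le1$, then $\tilde\theta_i-\theta_i=g_i-[\theta_i-v_i]$. Otherwise $|\tilde\theta_i-\theta_i|\le2|v_i-\theta_i|$. So $n$ times the left hand side of (3.1) is at most

$$\varrho(g,\omega)+4\mathbf E\sum_i\min((v_i-\theta_i)^2,\tau^2)1\{|v_i-\theta_i|>1\}.$$

Lemma 3.6 bounds the second term. For the first, use (3.5) with the scheme of Step 1 and with $u$ attaining $H(\delta_S,\theta)$. We have $R(\theta,\sigma_S)\le(1+\beta)^2R(\theta,\sigma)$, and

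$$H(\delta_S,\theta)+\log n\le C_S\int_{\delta_S/2}^{\delta_S}x\,(H(x,\theta)+\log n)\,dx.$$

Taking $\beta$ small and $\delta=\delta_S/2$ gives (3.1). □

To remove the truncation, we add the soft thresholded residuals to $\tilde\theta$. This is a limited translation rule in the sense of EFRON and MORRIS (1971).

**Corollary 3.2.** *Let $\hat\theta_i$ be the point of $[Y_i-\tau/2,Y_i+\tau/2]$ nearest to $\tilde\theta_i$. Under the conditions of Theorem 3.1,*

$$\mathbf E\|\hat\theta-\theta\|_{Q_n}^2\le(1+\epsilon)R(\theta,\sigma)+C\,\mathcal E(\delta,\tau,\theta)+4\max_i\mathbf EW_i^21\{|W_i|>\tau/2\}.\tag{3.6}$$

*If $\|\theta\|_\infty\le\tau/2$ and one uses the interval $[-\tau/2,\tau/2]$ instead, then (3.6) holds without the last term.*

**Proof.** If the interval contains $\theta_i$, then $|\hat\theta_i-\theta_i|\le\min(|\tilde\theta_i-\theta_i|,\tau)$. If it does not, then $|W_i|>\tau/2$ and $|\hat\theta_i-\theta_i|\le2|W_i|$. □

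It remains to prove the lemmas. All priors below have finite support.

**Lemma 3.3.** *Let $\pi$ be a prior on $\Omega_\ell$, let $|x-u_i|\le\delta_S$, and let $X$ be the cell containing $Y_i-x$. With $V=\operatorname{Var}_\pi\theta_i$,*

$$|2I_\pi(\omega;X)-JV|\le J\{\beta^2V+5\beta^4(\mathbf E_\pi(\theta_i-x)^2+1/n)\}.$$

*If (3.3) holds without the term $n^{-1/2}$ for some fixed vector $p^\circ$, then the term $1/n$ can be omitted.*

**Proof.** Put $p=p_{F_i}(\theta_i-x)$, $\bar p=\mathbf E_\pi p$ and $A^2=\mathbf E_\pi\|p-\bar p\|_*^2$. By Taylor's formula, $2I_\pi(\omega;X)=\mathbf E_\pi\sum_l(p_l-\bar p_l)^2/\xi_l$, with $\xi_l$ between $p_l$ and $\bar p_l$. By (3.2), this lies between $A^2/(1+\beta^3)$ and $A^2/(1-\beta^3)$.

Put $r^2=2\beta^6(\mathbf E_\pi(\theta_i-x)^2+1/n)$. By (3.3) and the triangle inequality, $|A-\sqrt{JV}|\le\sqrt J\,r$. Hence

$$|A^2-JV|\le J(2r\sqrt V+r^2)\le J\{\beta^2V/2+(2\beta^{-2}+1)r^2\}.$$

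Combining the two estimates gives the result. □

The error term in Lemma 3.3 comes from the unknown shape of $F_i$, and is proportional to the error of the centring point $x$. We therefore centre with a small subsample, and absorb the resulting term by a recursion.

**Lemma 3.4.** *For a prior on $\Omega_\ell$, put $m_\ell(t)=\sum_i\mathbf E\operatorname{Var}(\theta_i|Y^t_{-i})$ and $\bar R=n\mathbf ER(\theta,\sigma_S)$. Then*

$$t\,m_\ell(t)\le(1+20\beta)\bar R+1,\quad0<t\le1.$$

**Proof.** Put $t_0=\beta t$ and $t_1=(t-t_0)/(1-t_0)$. Let the set $A$ contain each index independently with probability $t_0$, and condition on $(A,Y_A)$. For $i\notin A$, let $x_i$ be the posterior mean of $\theta_i$. Let $X_i$ be the cell containing $Y_i-x_i$ with probability $t_1$, and a blank otherwise.

By Lemma 3.3, condition (2.3) holds for $(\theta_i)_{i\notin A}$, with $t_1J$ in place of $J$ and with $e_i=5\beta^4((\theta_i-x_i)^2+1/n)$. Apply (2.4), put $\lambda=(1-2\beta)t_1J$, and average over $(A,Y_A)$:

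$$\mathbf E\sum_{i\notin A}\operatorname{Var}(\theta_i|Y_A,X_{-i})\le(1+5\beta)\,\mathbf E\sum_{i\notin A}\operatorname{Var}(\theta_i|Y_A,(Z_\lambda)_{A^c})+20\beta^3\Big(\mathbf E\sum_{i\notin A}\operatorname{Var}(\theta_i|Y_A)+1\Big).$$

We consider the three expectations in turn. Given $i\notin A$, the pair $(Y_A,X_{-i})$ can be generated from $Y_{-i}^t$, because $t_0+(1-t_0)t_1=t$. So the first expectation is at least $(1-t_0)m_\ell(t)$. The third equals $(1-t_0)m_\ell(t_0)$.

In the second, drop $Y_A$ and the $i$th coordinate of $Z_\lambda$ from the conditioning. By Corollary 2.2, the result is at most

$$(1-t_0)(1+5\beta)G((1-2\beta)(1-t_0)\lambda).$$

The argument of $G$ equals $(1-2\beta)^2(1-\beta)tJ$, which is at least $t'/\sigma_S^2$ for $t'=(1-5\beta)t$. Since $G$ is a Bayes risk,

$$G(t'/\sigma_S^2)\le n\mathbf ER(\theta,\sigma_S/\sqrt{t'})\le\bar R/t'.$$

Altogether,

$$t\,m_\ell(t)\le\frac{(1+5\beta)^2}{1-5\beta}\bar R+20\beta^2\,t_0m_\ell(t_0)+21\beta^3.$$

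The supremum of $t\,m_\ell(t)$ over $(0,1]$ is at most $n\delta_S^2$, and so is finite. Take suprema on both sides, rearrange, and use $\beta\le1/100$. □

The next lemma combines the local models. It uses the chain rule for mixtures as in YANG and BARRON (1999), and reads off the estimator as a median of the predictive distribution.

**Lemma 3.5.** *Let priors $\pi_\ell$ on finitely many $\Omega_\ell$ be given. There is a randomized estimator $\mu$ such that, under each $\pi_\ell$,*

$$\mathbf E\sum_i\min((\mu_i-\theta_i)^2,4)\le(1+8\beta^2)m_\ell(1-\gamma)+\frac{C_S}\gamma\log\frac1{w_\ell}.$$

**Proof.** Let $P_\ell$ be the law of $Y$ under $\pi_\ell$, and let $P=\sum w_\ell P_\ell/\sum w_\ell$. Then $P\ge w_\ell P_\ell$. Draw $t$ uniformly from $[1-\gamma,1]$, and let $\mu_i$ be the smallest median of the conditional law of $Y_i$ given $Y^t_{-i}$ under $P$.

Fix $\ell$, and condition on $t$ and $Y^t_{-i}$. Let $x$ and $V\le\delta_S^2$ be the posterior mean and variance of $\theta_i$ under $\pi_\ell$. Let $d_i$ be the total variation distance between the conditional laws of $Y_i$ under $P_\ell$ and under $P$. By (3.4), for $|y|\le2\delta_S$,

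$$|P(Y_i\le x+y\,|\,Y^t_{-i})-\tfrac12-ay|\le\beta a(|y|+\sqrt V)+d_i.$$

If $d_i<a\delta_S/2$, this implies $|\mu_i-x|\le2\beta\sqrt V+2d_i/a$. The posterior expectation of $(\mu_i-\theta_i)^2$ is then

$$V+(\mu_i-x)^2\le(1+8\beta^2)V+8d_i^2/a^2.$$

If $d_i\ge a\delta_S/2$, the truncated loss is at most $16d_i^2/(a\delta_S)^2$. Since $m_\ell$ is non-increasing, it remains to bound $\sum_i\mathbf Ed_i^2$.

Let $\Lambda(t)$ be the Kullback–Leibler divergence of the law of $Y^t$ under $P_\ell$ from its law under $P$. By the chain rule, $\Lambda'(t)$ is the sum over $i$ of the expected divergences between the two conditional laws of $Y_i$. Pinsker's inequality gives

$$\sum_i\mathbf Ed_i^2\le\frac1{2\gamma}\int_{1-\gamma}^1\Lambda'(t)\,dt\le\frac{\Lambda(1)}{2\gamma}\le\frac{\log(1/w_\ell)}{2\gamma}.\qquad\square$$

The last lemma controls the large errors. At each scale we apply the selection rule of BIRGÉ (2006) to sign tests.

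**Lemma 3.6.** *There is an estimator $v$, depending only on $\Delta$ and $\tau$, such that for each admissible $\mathcal F$, all $\theta$ and all $F_1,\ldots,F_n\in\mathcal F$,*

$$\mathbf E\,\frac1n\sum_i\min((v_i-\theta_i)^2,\tau^2)1\{|v_i-\theta_i|>1\}\le C_{\mathcal F}\,\mathcal E(1/16,\tau,\theta).$$

**Proof.** There is a $\kappa>0$ with $F(1/8)\ge1/2+\kappa$ and $F(-1/8)\le1/2-\kappa$ for all $F\in\mathcal F$. As before, we may assume $\gamma\le2\kappa$.

Fix $x\ge1/8$. For $u,u'\in\mathcal U$, put $D(u,u')=\{i:|u_i-u_i'|>4x\}$, and say that $u'$ *beats* $u$ if

$$\gamma\sum_{i\in D(u,u')}\operatorname{sign}(u_i'-u_i)\operatorname{sign}\Big(Y_i-\frac{u_i+u_i'}2\Big)\ge\Delta(u')-\Delta(u).$$

Let $r(u)$ be the maximum of $|D(u,u')|$ over the $u'$ that beat $u$, and let $v^x$ be the first minimizer of $r$ in a fixed enumeration. Of any two points, at least one beats the other. Hence $|D(u,v^x)|\le r(u)$ for every $u$.

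Now let $u$ attain $H(x,\theta)$. Each term of the sum above has mean at most $-2\kappa$. By Hoeffding's lemma, $u'$ beats $u$ with probability at most $\exp[\Delta(u)-\Delta(u')-\kappa\gamma|D(u,u')|]$. Summing over $u'$ gives $\mathbf P(r(u)\ge y)\le\exp[\Delta(u)-\kappa\gamma y]$. Consequently,

$$\mathbf E\,\#\{i:|v_i^x-\theta_i|>5x\}\le\frac{H(x,\theta)+1}{\kappa\gamma}.\tag{3.7}$$

Use the scales $x_j=2^j/8$, $j=0,\ldots,k$, where $\tau/2<x_k\le\tau$. Put $y^k=v^{x_k}$. For $j=k-1,\ldots,0$, let $y_i^j$ be the point nearest to $v_i^{x_j}$ within distance $5x_{j+1}$ of $y_i^{j+1}$. Set $v=y^0$.

Call scale $j$ *wrong* at $i$ if $|v_i^{x_j}-\theta_i|>5x_j$. If no scale $j'\ge j$ is wrong at $i$, then $|y_i^j-\theta_i|\le5x_j$ by induction, and so $|v_i-\theta_i|\le15x_j$. If no scale at all is wrong, then $|v_i-\theta_i|\le5/8$.

Thus, if $|v_i-\theta_i|>1$, there is a largest wrong scale $j$, and $\min(|v_i-\theta_i|,\tau)\le30x_j$. By (3.7), the left hand side in the lemma is at most

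$$\frac{900}{\kappa\gamma n}\sum_{j=0}^kx_j^2(H(x_j,\theta)+1).$$

Each term of the sum is at most $\frac83\int_{x_j/2}^{x_j}x(H(x,\theta)+1)\,dx$. □

## 4. Lower bounds

For $\Theta\subset\mathbf R^n$, let $r_f(\Theta)$ be the minimax risk for the loss $\|\cdot\|_{Q_n}^2$ when the errors are i.i.d. with *known* density $f$. Let $r(\Theta,\sigma)$ be the minimax risk for $N(0,\sigma^2)$ errors. Write $H(\delta,\Theta)=\sup_{\theta\in\Theta}H(\delta,\theta)$.

We call $f$ *smooth* if it is absolutely continuous, with median zero, $f(0)>0$ and $I_f<\infty$, and if

$$\int f(w-h)\log\frac{f(w-h)}{f(w)}\,dw\le(I_f/2+o(1))h^2,\quad h\to0.$$

The Gaussian, Laplace, logistic and Student densities are smooth. Put $\sigma_f=I_f^{-1/2}$.

We first show that the leading term in (3.6) cannot be improved.

**Lemma 4.1.** *For smooth $f$ and $\epsilon>0$, there are $\delta>0$ and $C$ such that for all $n$ and all bounded sets $\Theta\subset\mathbf R^n$,*

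$$r(\Theta,\sigma_f/(1+\epsilon))\le(1+\epsilon)r_f(\Theta)+CH(\delta,\Theta)/n.$$

**Proof.** Fix a small $\beta$. We check that for small $\delta$, condition (2.3) holds with $X_i=Y_i$, $J=I_f$ and $e_i=0$. The information $I_\pi(\omega;Y_i)$ is at most the average divergence of $f(\cdot-\theta_i)$ from $f(\cdot-\mathbf E_\pi\theta_i)$, which gives the upper bound. The lower bound follows from data processing and the last statement of Lemma 3.3, with $x=\mathbf E_\pi\theta_i$ and a sufficiently accurate scheme from Step 1.

Take a finitely supported prior on $\Theta$. Let $U=U(\theta)\in\mathcal U$ attain $H(\delta,\theta)$, so that $U$ takes at most $\exp[H(\delta,\Theta)]$ values. Define $G_U$ like $G$, with $U$ added to the conditioning. Applying (2.5) given $U$, we get

$$(1-4\beta)G_U((1+\beta)I_f)\le nr_f(\Theta).$$

Moreover $G\ge G_U$, and by (2.1), $\int_0^\lambda(G-G_U)=2I(U;Z_\lambda)\le2H(\delta,\Theta)$. Restricting the integral to the interval from $(1+\beta)I_f$ to $(1+2\beta)I_f$, we find

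$$G((1+2\beta)I_f)\le G_U((1+\beta)I_f)+2H(\delta,\Theta)/(\beta I_f).$$

By the minimax argument of Step 2, the supremum of $G(\lambda)$ over these priors is $nr(\Theta,\lambda^{-1/2})$. □

Suppose that $\Theta$ is star-shaped about the origin. Then $r(\Theta,\sigma)/\sigma^2=r(\Theta/\sigma,1)$ is non-increasing in $\sigma$. So we obtain a Gaussian risk bound by setting $R(\theta,\sigma)=r(\Theta,\sigma)+\sigma^2/n$ on $\Theta$, and $R=\infty$ elsewhere. Corollary 3.2 and Lemma 4.1 now give the following result.

**Corollary 4.2.** *Let each $\Theta_n\subset\mathbf R^n$ be bounded and star-shaped about the origin, and let $f$ be smooth. Suppose that for some $\tau=\tau_n$ and every $\delta>0$, the remainder terms in one of the two versions of Corollary 3.2 are $o(r(\Theta_n,1))$, uniformly on $\Theta_n$. Then*

$$\sup_{\theta\in\Theta_n}\mathbf E\|\hat\theta-\theta\|_{Q_n}^2\sim r_f(\Theta_n)\sim r(\Theta_n,\sigma_f).$$

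The remainder terms reflect that spikes in the signal can be mistaken for outliers. Let $\mathcal S(k,h)$ be the set of vectors with at most $k$ non-zero coordinates, each of absolute value at most $2h$. Part (b) below is a version of the classical confounding argument for contamination models (HUBER (1964)).

**Lemma 4.3.** *Let $\nu>0$, $h\ge1$, and let $k$ be an integer with $1\le k\le nh^{-\nu}$.*

*(a) If $f(w)\ge c(1+|w|)^{-\nu-1}$ for some $c>0$, then $r_f(\mathcal S(k,h))\ge c'kh^2/n$, where $c'>0$ depends only on $c$ and $\nu$.*

*(b) There is a symmetric density $f_*$, with $\int|w|^\nu f_*(w)\,dw\le C_\nu$, such that every estimator satisfies*

$$\mathbf E_{0,f_*}\|\hat\theta\|_{Q_n}^2+\sup_{\theta\in\mathcal S(k,h)}\mathbf E_{\theta,N(0,1)}\|\hat\theta-\theta\|_{Q_n}^2\ge\frac{kh^2}{8n}.$$

**Proof.** Let the $\theta_i$ be i.i.d., and non-zero with probability $\kappa=k/(2n)$. Let $E_i$ be the event that at most $k-1$ of the other coordinates are non-zero. By Markov's inequality, $\mathbf P(E_i)\ge1/2$. For both priors below, $\theta\in\mathcal S(k,h)$ on $E_i$.

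(a) Let the non-zero values be uniform on $[h,2h]$. Let $\bar f\le1/h$ be the density of $Y_i$ given $\theta_i\ne0$. Condition on the other coordinates and their observations. Distinguishing the cases $\hat\theta_i\ge h/2$ and $\hat\theta_i<h/2$, we get

$$\mathbf E(\hat\theta_i-\theta_i)^21_{E_i}\ge\frac{h^2}8\int\min((1-\kappa)f,\kappa\bar f).$$

On $[0,3h]$ we have $f\ge c(4h)^{-\nu-1}\ge c4^{-\nu-1}\kappa\bar f$. Also $\int_0^{3h}\bar f\ge\mathbf P(|W_1|\le1)\ge c2^{-\nu}$. So the integral is at least a constant times $\kappa$. Sum over $i$.

(b) Let the non-zero values be $\pm h$ with equal probability, and let $f_*$ be the density of $\theta_i+Z_i$. The moment bound holds because $\kappa h^\nu\le1$. The law of $Y$ under this prior with Gaussian errors equals its law under $\theta=0$ with errors from $f_*$. So the left hand side is at least

$$\frac1n\sum_i\mathbf E(\hat\theta_i^2+(\hat\theta_i-\theta_i)^2)1_{E_i}\ge\frac1{2n}\sum_i\mathbf E\theta_i^21_{E_i}\ge\frac{\kappa h^2}4.\qquad\square$$

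## 5. An illustration: roughness classes and Besov bodies

Let $\psi_1,\ldots,\psi_n$ be an orthonormal basis of $L_2(Q_n)$, and write $\theta=\sum_j\alpha_j\psi_j$. Take for $\mathcal U$ the functions whose coefficients are multiples of $n^{-2}$ in $[-n,n]$. At most $n^{5N}$ of these have exactly $N$ non-zero coefficients, so we may give them the code length $(6N+1)\log n$.

Let $N(x,\theta)$ be the least number of basis functions, with coefficients in $[-n,n]$, needed to approximate $\theta$ within $x$ in supremum norm. Rounding the coefficients changes a function by at most $1/n$. Hence

$$H(x,\theta)\le(6N(x/2,\theta)+1)\log n,\quad x\ge2/n.\tag{5.1}$$

By DONOHO and JOHNSTONE (1994b), soft thresholding has the Gaussian risk bound

$$R(\theta,\sigma)=(2\log n+1)\Big(\frac{\sigma^2}n+\sum_j\min\Big(\alpha_j^2,\frac{\sigma^2}n\Big)\Big).\tag{5.2}$$

With these choices, Theorem 3.1 is a robust oracle inequality in an arbitrary basis, with the Gaussian leading constant and with no reference to a class of functions. To see when its remainder matters, we turn to minimax risks. As in LOUBES and VAN DE GEER (2002), let

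$$\Theta_\rho=\Big\{\theta:\sum_j|\alpha_j|^\rho\le1\Big\},\quad0<\rho<2.$$

In every basis, $r(\Theta_\rho,\sigma)\sim((2-\rho)\sigma^2\log n/n)^{1-\rho/2}$ (DONOHO and JOHNSTONE (1994a)). For heavy-tailed errors, the answer depends on the basis.

### 5.1. Bounded bases.

**Theorem 5.1.** *Suppose that $\max_j\|\psi_j\|_\infty\le B$ for a constant $B$, and let $0<\rho<2$. For every smooth $f$,*

$$r_f(\Theta_\rho)\sim\Big(\frac{(2-\rho)\log n}{nI_f}\Big)^{1-\rho/2}.$$

*This is attained by an estimator that does not depend on $f$.*

**Proof.** On $\Theta_\rho$ we have $\sum_j|\alpha_j|\le A:=n^{(1-1/\rho)_+}$, and so $\|\theta\|_\infty\le AB$. We use Maurey's sampling argument (PISIER (1981)). Consider the random function that equals $A\operatorname{sign}(\alpha_j)\psi_j$ with probability $|\alpha_j|/A$, and is zero otherwise. Its mean is $\theta$. Averaging independent copies and applying Hoeffding's inequality at each $z_i$ gives

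$$N(x,\theta)\le1+2A^2B^2x^{-2}\log(2n).$$

Take $\tau=2AB$ and the second version of Corollary 3.2. By (5.1), the remainder is $O(A^2\log^4n/n)$. This is $o(n^{\rho/2-1})$, because $(2-2/\rho)_+<\rho/2$. Now apply Corollary 4.2. □

### 5.2. Wavelet bases.

Let $n$ be a power of $2$. Index the basis as $\psi_{j,k}$, with $0\le j<\log_2n$ and $1\le k\le2^j$, and with one extra function at level $0$. We assume only that, for a constant $B$,

- $\|\psi_{j,k}\|_\infty\le B2^{j/2}$;
- at each $z_i$, at most $B$ functions of each level are non-zero.

The Haar basis is the simplest example. For $s>0$, $0<p<\infty$ and $0<q\le\infty$, with $s\ge1/p-1/2$, the Besov body $\mathcal B=\mathcal B_{s,p,q}$ consists of the $\theta$ for which the sequence

$$2^{j(s+1/2-1/p)}\Big(\sum_k|\alpha_{j,k}|^p\Big)^{1/p},\quad j\ge0,$$

has $\ell_q$-norm at most one. The class $\Theta_\rho$ is the case $p=q=\rho$, $s=1/\rho-1/2$.

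If $p<2$ and $sp<1$, define $\nu_*$ and $b$ as in (1.3). Note that $\nu_*\ge2$. In all other cases put $b=\min(sp,1)$, which exceeds $2s/(2s+1)$.

**Theorem 5.2.** *Let $\nu>0$, and let $f$ be smooth, with $f(w)(1+|w|)^{\nu+1}$ bounded away from zero and infinity.*

*(i) If $b>2s/(2s+1)$, then $r_f(\mathcal B)\sim r(\mathcal B,\sigma_f)$.*

*(ii) If $b\le2s/(2s+1)$, then there are constants $c,C>0$ such that $cn^{-b}\le r_f(\mathcal B)\le n^{-b}\log^Cn$ for large $n$.*

*In both cases, the upper bound is attained by an estimator that depends on $f$ only through $\nu$.*

**Proof.** The body contains a cube with side of order $n^{-1/2}$ at the level where $2^j\asymp n^{1/(2s+1)}$. Hence $r(\mathcal B,1)\ge cn^{-2s/(2s+1)}$ (see also DONOHO and JOHNSTONE (1998)). For $p<2$, level $j$ contributes at most a constant times

$$\min(2^j/n,\;n^{p/2-1}2^{-j(sp+p/2-1)})\le n^{-2s/(2s+1)}$$

to the sum in (5.2). So in that case $r(\mathcal B,\sigma_f)=O(n^{-2s/(2s+1)}\log^2n)$.

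*The remainder terms.* At level $j$,

$$\Big\|\sum_k\alpha_{j,k}\psi_{j,k}\Big\|_\infty\le B^22^{j/2}\max_k|\alpha_{j,k}|.$$

Hence on $\mathcal B$ we have $\|\theta\|_\infty\le K_n$, where $K_n=Cn^{1/p-s}$ if $sp<1$, and $K_n=C\log n$ otherwise. To approximate $\theta$ within $x$, it suffices to keep the coefficients with $B^22^{j/2}|\alpha_{j,k}|>x/\log_2n$. At level $j$ there are at most $(B^2\log_2n/x)^p2^{j(1-sp)}$ of these. By (5.1), for large $n$ and $1\le\tau\le2K_n$,

$$\sup_{\theta\in\mathcal B}\mathcal E(\delta,\tau,\theta)\le\big(n^{-\min(sp,1)}\tau^{(2-p)_+}+\tau^2/n\big)\log^Cn.\tag{5.3}$$

Suppose first that $p\ge2$, or $sp\ge1$, or $\nu\le p/(1-sp)$. Take $\tau=2K_n$ and the second version of Corollary 3.2. Then (5.3) is $n^{-b}$, up to logarithmic factors.

In the remaining case, $\nu=\nu_*>2$. Take the first version, with $\tau$ equal to

$$\tau_n=n^{sp/(\nu_*-p)}\le n^{1/p-s}.$$

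We have $\tau_n^2/n\le n^{-sp}\tau_n^{2-p}=\tau_n^{2-\nu}=n^{-b}$, and the tail term in (3.6) is $O(\tau_n^{2-\nu})$. So the remainder terms are again $n^{-b}$, up to logarithmic factors. Corollary 4.2 now gives (i), and Corollary 3.2 gives the upper bound in (ii).

*The lower bound in (ii).* Here $p<2$ and $sp<1$. Since $\alpha_{j,k}=n^{-1}\sum_i\theta_i\psi_{j,k}(z_i)$, we have

$$\sum_k|\alpha_{j,k}|^p\le C\sum_i|\theta_i|^p\times\begin{cases}n^{-p}2^{jp/2},&p\le1,\\ n^{-1}2^{j(1-p/2)},&1\le p\le2.\end{cases}$$

The first line follows from subadditivity of $|\cdot|^p$. The second follows by Riesz–Thorin interpolation between $p=1$ and Bessel's inequality.

After multiplication by $2^{j(sp+p/2-1)}$, both factors grow geometrically in $j$, and are of order $n^{sp-1}$ at the finest level. Therefore $\mathcal B$ contains every $\theta$ with $\sum_i|\theta_i|^p\le cn^{1-sp}$.

With $\tau_n$ as above, $n\tau_n^{-\nu_*}=n^{1-sp}\tau_n^{-p}\ge1$. Let $k$ be the integer part of this number, and let $h=c_1\tau_n$ with $c_1$ small. Then $\mathcal S(k,h)\subset\mathcal B$. For large $n$ we also have $h\ge1$, $k\le nh^{-\nu}$ and $kh^2/n\asymp n^{-b}$. Lemma 4.3(a) completes the proof. □

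For $\Theta_\rho$ in a wavelet basis, we are in case (ii) for every $\nu$. The exponent is

$$b=\Big(1-\frac\rho2\Big)\frac{\nu-2}{\nu-\rho}\ \text{ if }\nu>2,\qquad b=0\ \text{ if }\nu\le2.$$

So with wavelets, no estimator achieves the rate of LOUBES and VAN DE GEER (2002) once their boundedness condition is dropped. Under standard Cauchy errors, the minimax risk over $\Theta_\rho$ is asymptotically $(2(2-\rho)\log n/n)^{1-\rho/2}$ in the trigonometric basis, while in the Haar basis it does not tend to zero.

Finally, applying Lemma 4.3(b) with the same $k$ and $h$ shows that a robust estimator pays this price even when the errors turn out to be Gaussian.

**Corollary 5.3.** *Suppose that $b<2s/(2s+1)$. Let the risk of $\hat\theta$ at $\theta=0$ be $o(n^{-b})$, uniformly over i.i.d. symmetric errors with $\mathbf E|W_1|^\nu\le C_\nu$, where $C_\nu$ is the constant of Lemma 4.3. Then under standard Gaussian errors, for some $c>0$ and all large $n$,*

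$$\sup_{\theta\in\mathcal B}\mathbf E\|\hat\theta-\theta\|_{Q_n}^2\ge cn^{-b}.$$

*This exceeds the Gaussian minimax risk by a power of $n$.*
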